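\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sz}{\tilde{z}}
\newcommand{\sZ}{\tilde{Z}}
\newcommand{\eCMI}{\mathrm{eCMI}}
\newcommand{\er}{\mathrm{er}}

\title{A counting proof of the optimal information complexity\\ of VC learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang \cite{HW26} proved that a randomized Majority-of-5 learner
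has evaluated Conditional Mutual Information (eCMI) $O(d)$ on every realizable
supersample from a class of VC-dimension $d$. Their analysis estimates the
entropy of each error through a dyadic decomposition of error probabilities.
We replace it by a count. Any four of the five voters confine the errors of the
majority to a set of $O(d)$ points in expectation, so the fifth can reveal only
$O(d)$ bits. This proves their theorem for the same algorithm and every base
learner, with the constant $40$ in place of $1920$.
\end{abstract}

\tableofcontents

\section{Introduction}

In realizable PAC learning, a learner sees $n$ i.i.d.\ examples labeled by an
unknown member of a concept class and must predict the label of a new example.
For a class of VC-dimension $d$, the best possible expected error rate has
order $d/n$, and the one-inclusion graph algorithm attains it \cite{HLW94}.
This paper is about obtaining that rate from the amount of information a
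learner reveals about its data.

\paragraph{Generalization with Mutual Information.}
A learner whose output has small mutual information with its input generalizes
\cite{RZ16,XR17}. This principle does not account for the learnability of VC
classes by proper consistent learners: already for thresholds, their mutual
information must grow with the size of the domain \cite{BMNSY18}.

\paragraph{Conditional Mutual Information and Related Work.}
Steinke and Zakynthinou \cite{SZ20} fix $n$ pairs of examples, train on one
random member of each pair, and measure what the output reveals about these
choices. This is the CMI. The evaluated CMI measures only what the $2n$ losses
reveal. They obtained a bound of $O(d\log n)$ and asked for $O(d)$. Haghifam et
al.\ \cite{HDMR21} ruled this out for proper learners in general, and removed the
logarithm for stable compression schemes. A leave-one-out variant of eCMI gives
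the optimal error rate \cite{HMRD22}. Hanneke and Wang \cite{HW26} settled the
question for eCMI itself. From any base learner with expected error rate $R(m)$
they build a randomized Majority-of-5 learner with worst-case eCMI at most
$1920\,nR(n/5)$ and expected training error rate at most $5R(n/5)$.

\paragraph{Main Result.}
We give a short proof of the theorem of Hanneke and Wang, with the bounds
$40\,nR(n/5)$ and $\frac53R(n/5)$ (Theorem~\ref{thm:main}). For VC classes this
gives eCMI at most $200d$, even if zero training error is required
(Theorem~\ref{thm:vc}). Their result on the distributional eCMI of a
Majority-of-3 follows from the same lemma (Theorem~\ref{thm:dist}).

\paragraph{Overview of Techniques.}
The proof in \cite{HW26} splits the information among the $2n$ \emph{points}.
It bounds the error probability of the majority at each point by products of
error probabilities of voters. Following ideas of \cite{AHLZ24}, it then sorts
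the points into dyadic regions, bounds the size of each region by Markov's
inequality, and sums a series of binary entropies.

We split the information among the five \emph{voters}, and bound each share
using only that a subset of a known set $T$ has entropy at most $|T|$ bits.
The resulting Lemma~\ref{lem:cover} takes the place of Lemmas 4.1, 5.3 and 6.1
of \cite{HW26}. Pointwise error probabilities, the binary entropy function, the
dyadic regions and the series are no longer needed.

The splitting inequality is standard. It is a form of Han's inequality
\cite{Han78}, and says that for independent inputs the mutual information is at
most the erasure information \cite{VW08,RRTWX16}. It has been applied to CMI one
pair at a time \cite{HDMR21,HRVG21}; our observation is that applying it to whole
blocks of pairs reduces the analysis of a majority vote to counting. The
algorithm is that of Hanneke and Wang. So are the idea of counting only the
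errors a voter makes outside its own block, the remark that a wrong majority
requires two such errors, and the facts in Section~\ref{sec:errors}, for which
we give shorter proofs.

\section{Preliminaries}

Fix a concept class $\mathcal H\subseteq\{0,1\}^{\X}$ and let
$\Z=\X\times\{0,1\}$. A sequence of examples, or a distribution on $\Z$, is
\emph{realizable} if some $h^*\in\mathcal H$ has zero error on it. The loss
$\ell(h,(x,y))$ is $1$ if $h(x)\ne y$ and $0$ otherwise. For $z\in\Z^n$ we write
$\ell(h,z)=\frac1n\sum_{i}\ell(h,z_i)$, and $\er_\D(h)$ is the expected loss of
$h$ under $\D$.

\subsection{Evaluated CMI}

\begin{definition}[\cite{SZ20,HW26}]
Let $A:\Z^n\to\{0,1\}^{\X}$ be a possibly randomized learner and let
$\sz\in\Z^{2n}$ be a \emph{supersample}. Draw \emph{swaps}
$\sigma(1),\dots,\sigma(n)$, with $\sigma(i)$ uniform on $\{i,i+n\}$,
independently of each other and of the randomness of $A$. The training sample
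is $\sz_\sigma=(\sz_{\sigma(1)},\dots,\sz_{\sigma(n)})$. We identify the vector
of the $2n$ losses with the \emph{error set}
\[
  W=\{j\in[2n]:\ \ell(A(\sz_\sigma),\sz_j)=1\}.
\]
The worst-case and distributional eCMI of $A$ are
\[
  \eCMI(\ell(A))=\sup_{\sz\text{ realizable}} I(W;\sigma),
  \qquad
  \eCMI_\D(\ell(A))=I(W;\sigma\mid\sZ),
\]
where in the second the supersample is $\sZ\sim\D^{2n}$, independent of all
other randomness.
\end{definition}

\subsection{Generalization from eCMI}

For realizable $\D$, the distributional eCMI is at most the worst-case eCMI.
A learner with zero training error has expected error rate at most
$1.5\,\eCMI_\D(\ell(A))/n$; see \cite{SZ20} and \cite[Eq.~(3)]{HDMR21}. So the
bound $O(d)$ yields the optimal rate $O(d/n)$. Our proofs do not use this fact.

\subsection{Our Contributions}

Let $m=\lfloor n/5\rfloor$. The following two statements contain Theorems 2.2
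and 2.3 of \cite{HW26}.\footnote{There $m=n/5$. The training error bound is
stated there for all $z$ but proved for realizable $z$. The restriction is
necessary: if half of $z$ is $(x,0)$ and half is $(x,1)$, every classifier has
training error $1/2$.}

\begin{theorem}\label{thm:main}
Let $\B:\Z^m\to\{0,1\}^{\X}$ satisfy
$\E_{S\sim\D^m}[\er_\D(\B(S))]\le R(m)$ for every realizable $\D$. Let $A$ be
Algorithm~\ref{alg:maj} with base learner $\B$ and internal randomness $\beta$.
Then
\[
  \eCMI(\ell(A))\le 40\,nR(m),
  \qquad
  \E_\beta[\ell(A(z),z)]\le\tfrac53R(m)\quad\text{for every realizable }z\in\Z^n.
\]
\end{theorem}

\begin{theorem}\label{thm:vc}
Let $\mathcal H$ have VC-dimension $d\ge1$ and let $n\ge1$. For a suitable base
learner, Algorithm~\ref{alg:maj} has worst-case eCMI at most $200d$ and expected
training error rate at most $\frac{25d}{3n}$ on every realizable sample. There
is also a randomized learner with worst-case eCMI at most $200d$ and zero
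training error on every realizable sample.
\end{theorem}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. Entropy $H$ and mutual information $I$ are in
bits. For a tuple $(\sigma^1,\dots,\sigma^t)$, the entries before the $k$-th are
denoted $\sigma^{<k}$, and all entries but the $k$-th are denoted $\sigma^{-k}$.

\section{Our Approach}

\subsection{The randomized Majority-of-5 learner}

Algorithm~\ref{alg:maj} is the learner of \cite{HW26}, with their duplicates
adjustment written inline. Each voter is trained on its own random block of the
data, with examples repeated in the pattern of an i.i.d.\ sequence.

\medskip
\begin{algorithm}[H]
\KwIn{A sample $z\in\Z^n$ and a base learner $\B$; $m=\lfloor n/5\rfloor$.}
Draw independently a uniform permutation $\pi$ of $[n]$ and a uniform
$U=(u_1,\dots,u_m)\in[n]^m$. Put $\beta=(\pi,U)$\;
List the distinct values of $U$ in order of first appearance, and let
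$r_s\in[m]$ be the position of $u_s$ in this list\;
\For{$k=1,\dots,5$}{
  $J_k\gets\big(\pi((k-1)m+r_s)\big)_{s\in[m]}$\;
  $h_k\gets\B(z_{J_k})$\;
}
\Return the pointwise majority of $h_1,\dots,h_5$\;
\caption{\textsc{Majority-of-5} \cite{HW26}}\label{alg:maj}
\end{algorithm}
\medskip

The $k$-th \emph{block} is $P_k=\pi(\{(k-1)m+1,\dots,km\})$. If $5\nmid n$, add
the unused indices to $P_5$. The blocks then partition $[n]$, and all entries of
$J_k$ lie in $P_k$.

When the algorithm is run on $\sz_\sigma$, let
$\sigma^k=(\sigma(i))_{i\in P_k}$ be the swaps in block $k$, and let
\begin{equation}\label{eq:M}
  M_k=\bigcup_{i\in[n]\setminus P_k}\big\{j\in\{i,i+n\}:\ \ell(h_k,\sz_j)=1\big\}
\end{equation}
be the set of errors of $h_k$ outside its own block. For fixed $\sz$ and $\beta$,
both $h_k$ and $M_k$ are determined by $\sigma^k$.

\subsection{Proof Overview}

Where the majority errs, three voters err, and at most one of them has that
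point in its block. So the sets $M_k$ cover $W$ twice, and any four of them still
cover it. Section~\ref{sec:cover} turns this into the bound
$4\sum_k\E|M_k|$ on the information. Section~\ref{sec:errors} shows that
$\E|M_k|\le 2nR(m)$.

\section{Reduction to counting errors}\label{sec:cover}

\begin{lemma}\label{lem:cover}
Let $\sigma=(\sigma^1,\dots,\sigma^t)$ have independent, finitely valued entries.
Let $M_k$ be a finite set determined by $\sigma^k$, and let $W$ be a set
determined by $\sigma$. If every element of $W$ lies in at least two of
$M_1,\dots,M_t$, then
\[
  I(W;\sigma)\le(t-1)\sum_{k=1}^t\E|M_k|.
\]
\end{lemma}

\begin{proof}
By the chain rule, $I(W;\sigma)=\sum_k I(W;\sigma^k\mid\sigma^{<k})$. Since the
entries are independent and conditioning does not increase entropy,
\begin{align*}
  I(W;\sigma^k\mid\sigma^{<k})
  &=H(\sigma^k)-H(\sigma^k\mid W,\sigma^{<k})\\
  &\le H(\sigma^k)-H(\sigma^k\mid W,\sigma^{-k})
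   =I(W;\sigma^k\mid\sigma^{-k})\le H(W\mid\sigma^{-k}).
\end{align*}
The set $T_k=\bigcup_{k'\ne k}M_{k'}$ is determined by $\sigma^{-k}$ and contains
$W$. Given $\sigma^{-k}$, there are thus at most $2^{|T_k|}$ possibilities for
$W$, so $H(W\mid\sigma^{-k})\le\E|T_k|\le\sum_{k'\ne k}\E|M_{k'}|$. Sum over $k$.
\end{proof}

\section{Guarantee on the expected number of errors}\label{sec:errors}

In this section $\B$ is as in Theorem~\ref{thm:main} and $k\in[5]$ is fixed. The
two lemmas correspond to Lemmas 5.1 and 5.2 of \cite{HW26}.

\subsection{Errors on the training sample}

\begin{lemma}\label{lem:train}
On every realizable input $z\in\Z^n$, we have $\E_\beta[\ell(h_k,z)]\le R(m)$.
\end{lemma}

\begin{proof}
The map $u_s\mapsto(k-1)m+r_s$ is well defined and injective on the values of
$U$. Extend it to a permutation $\tau$ of $[n]$ that depends only on $U$. Then
$J_k=(\rho(u_1),\dots,\rho(u_m))$ with $\rho=\pi\circ\tau$. Given $U$, the
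permutation $\rho$ is uniform, so $\rho$ is independent of $U$. A fixed
permutation, applied entrywise, preserves the uniform distribution on $[n]^m$.
Hence $J_k$ is uniform on $[n]^m$, and $z_{J_k}$ is an i.i.d.\ sample from the
empirical distribution of $z$. Apply the guarantee of $\B$ to this realizable
distribution.
\end{proof}

\subsection{Errors on the supersample}

\begin{lemma}\label{lem:super}
For every realizable $\sz\in\Z^{2n}$, we have $\E_{\beta,\sigma}|M_k|\le2nR(m)$.
\end{lemma}

\begin{proof}
Given $\beta$ and $\sigma^k$, the classifier $h_k$ is fixed, while each
$\sigma(i)$ with $i\notin P_k$ is still uniform on $\{i,i+n\}$. So each element
of $M_k$ is selected for the training sample with probability $\frac12$, and is
then one of the $n\,\ell(h_k,\sz_\sigma)$ errors of $h_k$ on $\sz_\sigma$.
Therefore
\[
  \tfrac12\,\E|M_k|\le n\,\E_\sigma\E_\beta[\ell(h_k,\sz_\sigma)]\le nR(m),
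\]
by Lemma~\ref{lem:train} applied to $z=\sz_\sigma$ for each value of $\sigma$.
\end{proof}

\section{Expected training error rate and Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a realizable $\sz$. If $j\in W$, then at least three voters err at $\sz_j$.
The pair containing $j$ belongs to only one block, so $j$ lies in at least two of
the sets $M_k$ in \eqref{eq:M}. For each fixed $\beta$, the tuples
$\sigma^1,\dots,\sigma^5$ are independent and make up $\sigma$, so
Lemma~\ref{lem:cover} applies with $t=5$. Using that $\beta$ is independent of
$\sigma$, then Lemma~\ref{lem:cover}, then Lemma~\ref{lem:super}, we get
\[
  I(W;\sigma)\le I(W,\beta;\sigma)=I(W;\sigma\mid\beta)
  \le4\sum_{k=1}^5\E|M_k|\le40\,nR(m).
\]
For the training error, each error of the majority is an error of at least three
voters, so $\ell(A(z),z)\le\frac13\sum_k\ell(h_k,z)$. By Lemma~\ref{lem:train},
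the right side has expectation at most $\frac53R(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Take for $\B$ the one-inclusion graph algorithm. By \cite{HLW94}, it satisfies
$\E_{S\sim\D^m}[\er_\D(\B(S))]\le d/(m+1)$ for every realizable $\D$. Since
$d/(m+1)\le5d/n$, Theorem~\ref{thm:main} gives the first claim.

For the second, modify the output so that it predicts the observed label at every
$x$ occurring in the training sample. On a realizable supersample these
predictions are correct, so $W$ can only shrink. It is still covered twice by the
sets $M_k$, and the proof of the eCMI bound applies unchanged.
\end{proof}

\section{Distributional eCMI}

With $t=3$, Lemma~\ref{lem:cover} also gives Theorem 8.1 of \cite{HW26}, where
the constants are $192$ and $2$.

\begin{theorem}\label{thm:dist}
Let $n=3m$ and let $\D$ be realizable. Suppose that for $S\sim\D^m$ both
$\E[\er_\D(\B(S))]$ and $\E[\ell(\B(S),S)]$ are at most $R(m)$. Let $A$ run $\B$
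on three consecutive blocks of $m$ examples and return the majority of the
outputs $h_1,h_2,h_3$. Then
\[
  \eCMI_\D(\ell(A))\le12\,nR(m),
  \qquad
  \E_{Z\sim\D^n}[\ell(A(Z),Z)]\le\tfrac32R(m).
\]
\end{theorem}

\begin{proof}
Now let $M_k\subseteq[2n]$ be the set of \emph{all} errors of $h_k$ on $\sZ$.
Given $\sZ$, it is determined by the swaps in block $k$, and every element of $W$
lies in at least two of $M_1,M_2,M_3$. Given $\sigma$, the voter $h_k$ is trained
on $m$ i.i.d.\ examples and the other $2n-m$ examples are independent of these.
So $\E|M_k|\le mR(m)+(2n-m)R(m)=2nR(m)$. Applying Lemma~\ref{lem:cover} for each
value of $\sZ$ gives
\[
  I(W;\sigma\mid\sZ)\le2\sum_{k=1}^3\E|M_k|\le12\,nR(m).
\]
The same count on the $n$ training examples gives $\E[\ell(h_k,Z)]\le R(m)$, and
$\ell(A(Z),Z)\le\frac12\sum_k\ell(h_k,Z)$.
\end{proof}

\section{Conclusions}

The optimal eCMI bound follows from one property of the majority vote: its error
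set is covered twice by small sets that depend on disjoint blocks of swaps. This
property also holds for a plurality vote over any label set, which is correct
whenever more than half of the voters are. So, as in \cite{HW26},
Theorems~\ref{thm:main} and~\ref{thm:dist} hold for multiclass learning with the
same proofs. The argument concerns only the losses on the supersample. It does
not bound the CMI of the output classifier, and so does not settle whether an
improper learner can have CMI $O(d)$.

\begin{thebibliography}{RRTWX16}

\bibitem[AHLZ24]{AHLZ24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy.
Majority-of-three: The simplest optimal learner?
In \emph{Conference on Learning Theory}, 2024.

\bibitem[BMNSY18]{BMNSY18}
R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff.
Learners that use little information.
In \emph{Algorithmic Learning Theory}, 2018.

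\bibitem[Han78]{Han78}
T.~S. Han.
Nonnegative entropy measures of multivariate symmetric correlations.
\emph{Information and Control}, 36(2):133--156, 1978.

\bibitem[HDMR21]{HDMR21}
M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy.
Towards a unified information-theoretic framework for generalization.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2111.05275.

\bibitem[HLW94]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[HMRD22]{HMRD22}
M.~Haghifam, S.~Moran, D.~M. Roy, and G.~K. Dziugaite.
Understanding generalization via leave-one-out conditional mutual information.
In \emph{IEEE International Symposium on Information Theory}, 2022.
arXiv:2206.14800.

\bibitem[HRVG21]{HRVG21}
H.~Harutyunyan, M.~Raginsky, G.~Ver~Steeg, and A.~Galstyan.
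Information-theoretic generalization bounds for black-box learning algorithms.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2110.01584.

\bibitem[HW26]{HW26}
S.~Hanneke and J.~Wang.
The optimal information complexity of VC learning.
arXiv:2610.10600, 2026.

\bibitem[RRTWX16]{RRTWX16}
M.~Raginsky, A.~Rakhlin, M.~Tsao, Y.~Wu, and A.~Xu.
Information-theoretic analysis of stability and bias of learning algorithms.
In \emph{IEEE Information Theory Workshop}, 2016.

\bibitem[RZ16]{RZ16}
D.~Russo and J.~Zou.
Controlling bias in adaptive data analysis using information theory.
In \emph{Artificial Intelligence and Statistics}, 2016.

\bibitem[SZ20]{SZ20}
T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information.
In \emph{Conference on Learning Theory}, 2020. arXiv:2001.09122.

\bibitem[VW08]{VW08}
S.~Verd\'u and T.~Weissman.
The information lost in erasures.
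\emph{IEEE Transactions on Information Theory}, 54(11):5030--5058, 2008.

\bibitem[XR17]{XR17}
A.~Xu and M.~Raginsky.
Information-theoretic analysis of generalization capability of learning
algorithms.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
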